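# THE COST OF A PARAMETRIC STEP IN QUADRATIC PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parametric method of Grigoriadis and Ritter, for semi-definite quadratic programs with $n$ variables and $m>n$ constraints, pivots on a small tableau. Yet at each of its $K$ steps it reads all constraints and spends on the order of $mn$ operations. We ask how much of this is necessary, for problems with $L$-bit data whose path is free of ties.

For every $\varepsilon>0$, a deterministic algorithm traces the same path in $O(K(mn^{\varepsilon}+n^2))+m\cdot\mathrm{poly}(n,L)$ arithmetic operations. For $m\ge n^2$, a step on a long path thus costs $O(m^{1+\varepsilon})$. A cost of $m^{1-\varepsilon}$ is impossible unless the Strong Exponential Time Hypothesis fails.

With $s$ bits of storage, $\mathrm{poly}(n,L,\log m)\le s\le m/4n$, tracing takes $1+K/s$ scans of the constraints in the worst case, up to factors polynomial in $n$, $L$ and $\log m$. Short paths allow no such saving. For $n\log m\le s\le m^{1/42}$, re-optimization needs $\Omega(\min\{K,\ n\log m/\log s\})$ scans, whatever has been stored about the old problem. The bounds on scans are unconditional.

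## 1. INTRODUCTION

We are concerned with the quadratic program:

Maximize

$$c'x-\tfrac12x'Cx \tag{1.1.1}$$

subject to

$$Ax\le b,\qquad x\ge 0, \tag{1.1.2}$$

where $C$ is symmetric and positive semi-definite of order $n$, and $A$ has $m>n$ rows.

A parametric method moves $c$ and $b$ along a line and follows the optimal solution, making one step whenever the set of active constraints changes. Grigoriadis and Ritter [13] organized this process for problems with very many rows. They keep $n+1$ "current" rows in a tableau of order $2n+1$ and let the others "stand by". A pivot then costs only $O(n^2)$ operations. The ratio test, however, still requires a scan of the stand-by rows and, for dense data, on the order of $mn$ operations. This is the dominant cost when $m\gg n$, and it is spent almost entirely on rows which play no part in the solution.

Two ways of reducing it are known. For fixed $n$, ray shooting structures [19] give a cost per step which is sublinear in $m$ on long paths, but the gain disappears as $n$ grows. For general $n$, delayed updating of the tableau by fast matrix multiplication [4, 7] replaces $mn$ by $mn^{\gamma}$, with an exponent $\gamma\ge 1/2$. Both require storage at least proportional to $m$.

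With little storage, a single linear program can be solved in few scans by variants of Clarkson's sampling method [10, 9, 3] or by interior point methods [17]. Assadi, Karpov and Zhang [3] use $O(n\log m/\log s)$ scans with $s$ bits. They also prove a lower bound of order $\log m/\log s$ for two variables and no starting information. These bounds do not involve the length of a parametric path.

Our results concern *regular* problems, in which the method of [13] meets no ties (section 2). Singular $C$ and zero pivots are allowed. Let $K$ be the number of steps and $L$ the number of bits in an entry of the data.

(i) For each $\varepsilon>0$ the path can be traced in $O(K(mn^\varepsilon+n^2))+m\cdot\mathrm{poly}(n,L)$ operations. For each $p$ it can be traced in $O(K/p)+\mathrm{poly}(n,L)$ scans with $p\cdot\mathrm{poly}(n,L)\log m$ bits (Theorem 1).

(ii) Under the Strong Exponential Time Hypothesis (SETH) [15], the factor $m$ cannot be replaced by $m^{1-\varepsilon}$, even after polynomial preprocessing (Theorem 2). Under this hypothesis, the exponent of $m$ in the cost of a step on a long path is therefore exactly 1 for $m\ge n^2$.

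(iii) There are problems on which $\Omega(K/s)$ scans are needed to report the path in order, for all $s$ with $1+\log K\le s\le m/4n$ (Theorem 3).

(iv) If $n\log m\le s\le m^{1/42}$, then merely finding the end of the path takes $\Omega(\min\{K,\ n\log m/\log s\})$ scans in the worst case. This holds even if the algorithm begins with $s$ arbitrary bits of information about the old problem (Theorem 4). Thus the method of [13] is optimal in scans, up to a constant factor, for all $K$ up to $n\log m/\log s$.

The additive terms in (i) are large polynomials, and the operation count uses fast matrix multiplication. The gain is asymptotic and is confined to long paths. We do not know whether the term $n^2$ is necessary.

Several ingredients are borrowed. Dividing a parameter range by solving at interior points goes back at least to [12], and parametric linear programs have been solved in parallel in [11]. Our scheduling estimates follow [8] and [5]. The long paths are relatives of the deformed products of [2]. Theorem 2 uses the splitting of variables of [21], and Theorem 3 the counting method of [6]. Theorem 4 uses pointer chasing [20] and removes the stored information by repeated trials, as in [1]. Its two-variable building block has the same purpose as the curve intersection problem of [3], but must in addition produce a short path without ties.

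Section 2 fixes the problem and the model of computation, and section 3 gives the algorithm. Section 4 treats its implementation and constructs problems with long paths. Section 5 constructs the problems used for re-optimization. All theorems are stated and proved in section 6.

## 2. THE PROBLEM

The parametric quadratic program (PQP) is:

Maximize, for every $\theta\in[0,1]$,

$$(c+\theta d)'x-\tfrac12x'Cx \tag{2.1.1}$$

subject to

$$Ax\le b+\theta f,\qquad x\ge0. \tag{2.1.2}$$

The data are integers of at most $L$ bits. When we use rational data, denominators are understood to be cleared. A "constraint" is either a row or a non-negativity restriction. Logarithms are to base 2.

The optimality conditions are

$$Cx+A'u-v=c+\theta d,\qquad Ax+y=b+\theta f, \tag{2.2.1}$$

$$x,y,u,v\ge0,\qquad v'x=u'y=0. \tag{2.2.2}$$

The method of [13] lowers $\theta$ until a basic variable vanishes, and then makes a *step*. A step is one complementary pivot or, if the pivot element is zero, a pair of pivots selected by a second ratio test. The second test either moves $x$ along a direction of constant objective value, or selects an active constraint to be replaced.

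We call PQP *regular with $K$ steps* if there are critical values $1>\theta_1>\dots>\theta_K>0$ such that:

(R1) For every other $\theta\in[0,1]$, the system (2.2) has exactly one solution, and it satisfies $x+v>0$ and $y+u>0$.

(R2) Started at $\theta=1$, the method reaches $\theta=0$ by making one step at each critical value, with no tie in any ratio test.

To *trace* PQP is to report the critical values and the affine formulas for $x(\theta)$ between them, in order of decreasing $\theta$.

We need only one property of a step. It involves the stand-by rows in at most two ratio tests. Each test needs the products of $A$ with two vectors, followed by $O(1)$ operations per row. The rest of the step takes $O(n^2)$ operations. By (R2), the sequence of active sets does not depend on which inactive rows are current.

The rows, with their entries of $b$ and $f$, lie on a read-only tape in an order which the algorithm does not choose. A *scan* reads the tape once from beginning to end. The working storage, or *core*, holds $s$ bits. The data $C,c,d$ are always available, and output cannot be read back. In Theorems 3 and 4 an algorithm may compute without limit, know how many rows it has read, use random bits, and fail with probability $1/3$.

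## 3. THE ALGORITHM

Many ratio tests can share one scan and one matrix product. The obstacle is that the vectors needed for a step are unknown until the preceding step is complete. We therefore follow several parts of the path at once. A new part is opened by a *restart*, which computes the basis at a given $\theta$ directly.

Restarts are expensive, and the critical values may be crowded into tiny unknown intervals. Both difficulties are met by one rule: an interval is divided only after enough steps have been made in it to pay for a restart.

Put $\Delta=((2n+1)2^L)^{2n+1}$. A basis of (2.2.1) contains at most $2n$ columns belonging to $x$ and $u$, and its other columns are signed unit vectors. By Cramer's rule, each critical value has denominator at most $\Delta$. Let $D$ be the least integer with $2^D>2\Delta^2$, and define the grid

$$\xi_0=0,\qquad \xi_j=(2j-1)/2^{D+1}\quad(0<j<2^D),\qquad \xi_{2^D}=1. \tag{3.1}$$

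No grid point is critical. Neighboring grid points are less than $\Delta^{-2}$ apart, so they enclose at most one critical value.

The *cells* of level $h$, $0\le h\le D$, are the intervals $[\xi_{j2^{D-h}},\xi_{(j+1)2^{D-h}}]$. A cell of level $h<D$ consists of an upper and a lower half, both cells of level $h+1$.

A *task* is a cell together with a starting position in it. Its job is to continue the path from that position toward the lower end of the cell. Let $W\ge\max\{D,n^2\}$ be the polynomial in $n$ and $L$ which bounds the price of a restart (Lemma 1). Fix an integer $p\ge1$.

**Step 0.** Create the task with cell $[0,1]$, starting at $1$, without a basis.

**Step 1.** If no task is pending, terminate. Otherwise select the $p$ pending tasks with the highest starting positions, or all of them if there are fewer.

**Step 2.** Restart those selected tasks which have no basis. The restarts share their scans.

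**Step 3.** Advance the selected tasks together by the method of [13], each scan serving one ratio test of every task. Stop a task when it reaches the lower end of its cell or has made $W$ steps.

**Step 4.** Give children to each task which made $W$ steps. If it stopped in the lower half of its cell, its only child continues in that half with the present basis. If it stopped in the upper half, one child continues there with the present basis. A second child then starts at the top of the lower half, without a basis.

**Step 5.** Report all stored parts of the path which lie above every pending task. Return to step 1.

One execution of steps 1–5 is a *phase*.

## 4. COMPUTATIONAL ASPECTS

**Block ratio tests.**

A scan in step 3 multiplies $A$ by a matrix with $n$ rows and at most $2p$ columns. We use the theorem of Lotti and Romani [18]: for every $\varepsilon>0$ there is an integer $\nu$ such that an $n\times n$ matrix can be multiplied by an $n\times n^\nu$ matrix in $O(n^{\nu+1+\varepsilon})$ arithmetic operations.

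Take $p=n^\nu$ and read the tape $n$ rows at a time. Then a scan in step 3 costs

$$O(mpn^{\varepsilon}) \tag{4.1}$$

operations, including the comparisons of all the ratio tests.

**Problems with long paths.**

A *cascade* is a linear program in which each variable $x_j$ is subject to $x_j\ge\varphi$ for every $\varphi$ in a list of affine functions of $\theta,x_1,\dots,x_{j-1}$. Each list contains the zero function. For suitable costs (Lemma 3), the solution is given successively by

$$x_j=\max_\varphi\ \varphi(\theta,x_1,\dots,x_{j-1}). \tag{4.2}$$

Let $y\in[0,1]$ be an affine expression in $\theta$ and the variables already introduced. Let $\psi$ be continuous and piecewise linear on $[0,1]$. Write $\psi$ as its initial affine piece plus $\psi^+-\psi^-$, where the convex functions $\psi^+$ and $\psi^-$ collect the kinks at which the slope rises and falls, respectively. Each of them is the maximum of zero and one affine function per kink.

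Hence two new variables, and one row per kink, make $\psi(y)$ an affine expression as well. A tie occurs in these two maxima only when $y$ is at a kink. It then occurs in one of them, between two functions.

Fix integers $w\ge4$ and $k\ge1$, and introduce in this way

$$y_1=\theta,\qquad y_{j+1}=\operatorname{dist}(wy_j,2\mathbb Z)=\operatorname{dist}(w^j\theta,2\mathbb Z)\qquad(j<k). \tag{4.3}$$

Let $\alpha_j\in\{1,\dots,w\}$ denote the number of the interval of length $1/w$ which contains $y_j$. Divide the range of $\theta$ into $w^k$ equal *periods*. Inside a period, $(\alpha_1,\dots,\alpha_k)$ is constant. Every $k$-tuple occurs in exactly one period.

We next add $I$ *signals*. Let $\phi_i(E)$ be $0$ for $E\le(2i-1)/6I$, be $1$ for $E\ge 2i/6I$, and be linear in between. The $i$th signal has a level $j\le k$ and a table $\chi$ on $\{1,\dots,w\}$. Its value is

$$\chi(\alpha_j)\,\phi_i(E_j),\qquad E_j=w^{k-j}\operatorname{dist}(wy_j,\mathbb Z)=\operatorname{dist}(w^k\theta,\,w^{k-j}\mathbb Z). \tag{4.4}$$

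This is a continuous piecewise linear function of $y_j$ with at most $4w$ kinks. Since $E_j\ge E_k$, with equality when $E_j\le1/2$, we have:

(S) The $i$th signal varies only on its *ramps*, where $(2i-1)/6I\le E_k\le 2i/6I$. Elsewhere it equals $0$ or $\chi(\alpha_j)$, and for $E_k>2i/6I$ it equals $\chi(\alpha_j)$.

Ramps of different signals are disjoint and avoid the ends of the periods. Ties belonging to a signal occur at the ends of its ramps. Ties belonging to $y_{j+1}$ occur when $w^j\theta$ is an integer and $w^{j-1}\theta$ is not. Thus no two ties occur together, and at each tie the argument crosses the kink with non-zero speed.

## 5. POST OPTIMALITY ANALYSIS

Regard PQP at $\theta=1$ as an old problem and PQP at $\theta=0$ as a new one. A *re-optimization algorithm* may first study the old problem without any limit, and keep $s$ bits about it. It is then given the tape of PQP. After its scans it must name $x(0)$ from the contents of the core.

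We construct problems with $C=0$ and $d=0$ on which a constant fraction of the steps need a scan of their own.

**A block of two variables.**

Let $w\ge16$ be a power of 2 and let $r\ge2$ be even. Put $\lambda=w^{-5}$ and $\rho_t=\lambda^{t(t+1)/2}$. The coordinates $z_0,z_1$ and the unit vectors $e_0,e_1$ of the plane are indexed modulo 2.

For a word $\sigma=\sigma_1\dots\sigma_r$ with digits in $\{1,\dots,w\}$, put $\sigma_0=0$, $\kappa_{-1}=\kappa_0=0$, $Z_0=0$, and for $t\ge1$

$$\delta_t=\rho_t(\sigma_t+2w\sigma_{t-1}^2),\qquad \kappa_t=\kappa_{t-2}+4w\sigma_{t-1}\lambda^t, \tag{5.1.1}$$

$$Z_t=Z_{t-1}+\delta_t(e_t+\kappa_{t-1}e_{t-1}),\qquad \ell_t(z)=(e_t-\kappa_te_{t-1})'(z-Z_t). \tag{5.1.2}$$

Also let $\ell_{-1}=z_1$ and $\ell_0=z_0$. Quantities with index $t$ depend only on the first $t$ digits. A superscript shows the word when necessary. Summing geometric series gives

$$\delta_t\le3w^3\rho_t,\qquad 0\le\kappa_t\le w^{-2},\qquad \|Z_i-Z_t\|_\infty\le4w^3\rho_{t+1}\quad(i\ge t). \tag{5.2}$$

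In particular, all $Z_t$ lie in the unit square.

The move from $Z_{i-1}$ to $Z_i$ changes $\ell_t$ by $\delta_i(1-\kappa_t\kappa_{i-1})$ if $i\equiv t \pmod 2$, and by $\delta_i(\kappa_{i-1}-\kappa_t)$ otherwise. Slopes of equal parity do not decrease. Hence, for all indices which occur,

$$\ell_t(Z_{t-1})<0,\qquad \ell_t(Z_t)=\ell_t(Z_{t+1})=0,\qquad \ell_t(Z_i)>0\quad(i\ge t+2). \tag{5.3}$$

The *value* of the word is $\pi(\sigma)=(Z_r)_0\in(0,1]$. It is an integer multiple of $\rho_r\lambda^r$. Words which differ only in the last digit have different values.

**The chain of blocks.**

Take blocks $j=0,\dots,J$, each with variables $z^j_0,z^j_1,q^j$. Let $\Pi_0=\{1/w,2/w,\dots,1\}$, and for $j\ge1$ let $\Pi_j$ be the set of all values of words.

An instance is specified by a start $\pi_0\in\Pi_0$ and by tables $F_{jt}$, $1\le j\le J$, $1\le t\le r$. The table $F_{jt}$ assigns a digit to each pair consisting of a member of $\Pi_{j-1}$ and a word of length $t-1$. The *true word* of block $j$ and its value are defined successively by

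$$\sigma_t=F_{jt}(\pi_{j-1},\sigma_1\dots\sigma_{t-1}),\qquad \pi_j=\pi(\sigma). \tag{5.4}$$

We write each row as a function which must be non-negative at $\theta=0$. The rows form groups of three kinds.

a) The *start group* is the single row $z_0^0-\pi_0$.

b) The *tangent group* of block $j$ consists of $g^j_\pi=q^j-2\pi z^j_0+\pi^2$ for all $\pi\in\Pi_j$.

c) The *line group* $(j,t)$ consists of

$$\ell^\tau_t(z^j)+\Gamma g^{j-1}_\pi,\qquad \Gamma=4(\rho_r\lambda^r)^{-2}. \tag{5.5}$$

Here $\pi$ runs over $\Pi_{j-1}$. The word $\tau$ runs over those of length $t$ which satisfy $\tau_i=F_{ji}(\pi,\tau_1\dots\tau_{i-1})$ for all $i\le t$ with $i\equiv t\pmod 2$.

Thus a line group depends only on tables of its own parity.

Number the groups $G_1,\dots,G_{K_0}$ in the following order. The start group and the tangent group of block 0 come first. They are followed, for $j=1,\dots,J$, by the line groups $(j,1),\dots,(j,r)$ and the tangent group of block $j$. Then $K_0=2+J(r+1)$. Let $G_0$ consist of the non-negativity restrictions.

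To each row of $G_i$ add $\theta f_i$, where

$$f_1=1+\pi_0,\qquad f_i=\Lambda^{2i-2}\quad(i\ge2), \tag{5.6}$$

and $\Lambda$ is large. The objective is to minimize

$$\sum_j\gamma_j(z^j_0+z^j_1+q^j),\qquad\gamma_j=(9\Gamma)^{J-j}. \tag{5.7}$$

At $\theta=1$ the start row reads $z_0^0+1\ge0$. The old problem therefore does not depend on $\pi_0$.

## 6. THEORETICAL JUSTIFICATION

**Lemma 1**

*There is a polynomial $W=W(n,L)$ such that the basis of a regular PQP at any grid point, and its reduced inverse, can be found with at most $W$ scans, $mW$ operations and $W\log m$ bits of core.*

**Proof:** Let $x^*$ be the optimal solution at the grid point. Its components are at most $2\Delta$. For a set $R$ of rows, let $V(R)$ be the maximum of the objective subject to $R$ and to $0\le x_j\le3\Delta$.

At most $n$ multipliers are needed in the optimality conditions. So $V(R)$ is rational with denominator at most $2^{l}$, where $l=\mathrm{poly}(n,L)$ does not depend on $R$. All these polytopes have interior points, because the constraints active at $x^*$ are linearly independent.

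The ellipsoid method [14] approximates the maximum of a concave quadratic over such a polytope within $2^{-2l-2}$ in time $\mathrm{poly}(n,L)$. It uses the polytope only by asking whether a point is feasible and, if not, for a violated constraint. Run it on the full problem, answer each question by a scan, and let $R$ be the set of rows returned. The same run is valid for the polytope defined by $R$. Hence $V(R)$ differs from the full optimum by less than $2^{-2l}$, and the two are equal.

It follows that $x^*$ is optimal for $R$ and has multipliers which vanish on all rows outside $R$. These solve (2.2). By (R1), $R$ contains every row active at $x^*$. The two problems thus coincide near $x^*$, and by convexity $x^*$ is the only optimum for $R$.

We compute $x^*$ exactly in core by the polynomial algorithm for convex quadratic programs [16]. By (R1) its active constraints determine the basis. One more scan completes the set of current rows, and one inversion finishes the restart. ∎

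**Theorem 1**

*For each $\varepsilon>0$ there are an integer $\nu$ and a polynomial $P=P(n,L)$ such that the following holds for every regular PQP with $K$ steps.*

*A) For any $p\ge1$, the algorithm of section 3 traces PQP with $O(K/p)+P$ scans and $pP\log m$ bits of core.*

*B) For $p=n^\nu$ it uses $O(K(mn^\varepsilon+n^2))+mP$ arithmetic operations and comparisons, on numbers of at most $P+\log m$ bits.*

**Proof:** The children of a task cover exactly the part of its range which it left unfinished. By (R1), a restart yields the basis which the sequential method has at that point. Hence every step is made exactly once.

A task with children has made $W$ steps, and has at most two children. So there are at most $2K/W+1$ tasks. A task of level $D$ makes at most one step and has no children.

A phase either executes $p$ tasks, or executes all pending tasks and so raises their least level. The number of phases is therefore at most

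$$(2K/W+1)/p+D+1. \tag{6.1}$$

Each phase takes $O(W)$ scans. This proves the bound on scans.

To bound the core, order the tasks so that each precedes its descendants, and an upper child and its descendants precede the lower child. This is the order of the path. Between two phases, let $X$ be the first pending task. The work of all tasks before $X$ has been reported.

Let $Y$ be an executed task which comes after $X$. When $Y$ was selected, either $X$ or an ancestor of $X$ was pending. That task precedes $Y$, so it was selected too, and it must have been a proper ancestor of $X$. There are at most $D$ proper ancestors, hence at most $pD$ such tasks $Y$. Every pending task is a child of one of these or of an ancestor of $X$.

So $O(pD)$ tasks are stored at any time, each with at most $W$ steps and one inverse. The entries are quotients of determinants of polynomial length. The intermediate results of the block products also have polynomial length. This proves A.

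The restarts cost at most $mW(2K/W+1)$ operations, and the pivots cost $O(Kn^2)$. By (4.1) and (6.1), the ratio tests cost $O((K+pDW)mn^\varepsilon)$. Keeping the list of tasks in order costs $O(pD)$ per phase, which is smaller. This proves B. ∎

The next lemma is used to verify regularity in all three lower bounds.

**Lemma 2**

*Let $1=\theta_0>\theta_1>\dots>\theta_{K+1}=0$. Let $B_0,\dots,B_K$ be sets of $n$ linearly independent constraints, consecutive sets differing in one member. Suppose that on $[\theta_{i+1},\theta_i]$ the vertex defined by $B_i$ is feasible and has positive multipliers. Suppose also that its tight constraints are exactly $B_i$, except that at $\theta_j$, $1\le j\le K$, they are $B_{j-1}\cup B_j$. Then PQP is regular with $K$ steps.*

**Proof:** Positive multipliers make the vertex the only optimum. Away from $\theta_1,\dots,\theta_K$, the multipliers are unique by linear independence. This gives (R1).

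At $\theta_j$ the only basic variable which vanishes is the slack of the entering constraint. Since $n$ constraints are already active, one of them must be replaced. The solutions of (2.2.1) for the multipliers of the $n+1$ tight constraints form a line. Its non-negative part is the segment joining the multipliers of $B_{j-1}$ to those of $B_j$. The second ratio test traverses this segment, and exactly one component vanishes at the far end. This gives (R2). ∎

**Lemma 3**

*In a cascade, let the coefficients of the variables have absolute value at most $H\ge1$. Minimize $\sum\gamma_jx_j$, where $\gamma_j=(4nH)^{n-j}$. Suppose that each maximum (4.2) is attained by a single function, except at $K$ values of $\theta$ in $(0,1)$. Suppose that at each of these exactly one maximum has a tie, between two functions which exchange the lead. Then the problem is regular with $K$ steps, and (4.2) is its solution.*

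**Proof:** One leading function $\varphi_j$ for each $j$ gives a triangular system with unit diagonal. Its multipliers satisfy

$$u_j=\gamma_j+\sum_{i>j}u_i\,\partial\varphi_i/\partial x_j .$$

By backward induction the sum has absolute value at most $\gamma_j/2$, and $\gamma_j/2\le u_j\le2\gamma_j$. Now apply Lemma 2. ∎

**Theorem 2**

*Suppose that, for some constants $0<\varepsilon<1$ and $\beta$, every regular PQP with $C=0$ can be traced on a random access machine in time*

$$Km^{1-\varepsilon}(nL)^\beta+(mnL)^\beta .$$

*Then, for some $\eta>0$, satisfiability of conjunctive normal forms with $N$ variables and $M$ clauses can be decided in time $2^{(1-\eta)N}\mathrm{poly}(N,M)$. In particular, SETH is false.*

**Proof:** Fix an integer $k\ge\max\{\beta,1\}$. After padding, divide the Boolean variables into $k+1$ equal sets, each with $w=2^{N/(k+1)}$ assignments.

Use the cascade (4.3) with $I=kM+1$ signals. For each clause $i$ and each $j\le k$ there is a signal $S_{ij}$ of level $j$. Its table is 1 if the assignment of the $j$th set satisfies the clause, and 0 otherwise. The last signal $S$ has level $k$ and the constant table 1. Append the variables

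$$t_i=\max\Big\{0,\ 1-2\sum_jS_{ij}\Big\},\qquad z=\max\Big\{0,\ \max_{1\le\alpha\le w}\Big(S-1+\frac{\alpha}{2w}-\sum_{i\in U(\alpha)}t_i\Big)\Big\}.$$

Here $U(\alpha)$ is the set of clauses not satisfied by assignment $\alpha$ of the last set.

By (S), a tie for $t_i$ can occur only at the midpoint of a ramp of some $S_{ij}$, and the two functions then exchange the lead.

When $S=0$, the zero function alone attains the maximum for $z$. When $S>0$, all other signals have their table values. Then $t_i=0$ if $\alpha_1,\dots,\alpha_k$ satisfy clause $i$, and $t_i=1$ otherwise. So the function with index $\alpha$ stays negative unless $(\alpha_1,\dots,\alpha_k,\alpha)$ satisfies the formula.

If a period has such $\alpha$, the function with the largest one exceeds those with other indices while $S>0$. It crosses zero once in the interior of each of the two ramps of $S$.

Lemma 3 therefore applies, and $z$ is positive somewhere on the path exactly when the formula is satisfiable. We have $m=O(Iw)$, $K=O(Iw^k)$ and $n,L\le\mathrm{poly}(N,M)$. Idle rows $0\le1$ may be added to ensure $m>n$. Tracing takes time $w^{k+1-\varepsilon}\mathrm{poly}(N,M)$, so we may take $\eta=\varepsilon/(k+1)$. ∎

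**Theorem 3**

*For $k\ge1$ and $w\ge4$ there is a family of regular problems with $C=0$, $L=\mathrm{poly}(k,\log w)$ and*

$$n=2k+2,\qquad m=8w+(k-1)(w-1),\qquad K=8w^k+w^{k-1}-1$$

*which has the following property. If $1+\log K\le s\le m/4n$, every algorithm which traces these problems with $s$ bits of core needs at least $K/72s$ scans.*

**Proof:** Use (4.3) with two signals of level $k$, whose tables $\chi_1,\chi_2$ take values in $\{1,2\}$. Choose the costs in Lemma 3 independently of the tables. The counts follow from section 4, and the critical values do not depend on the tables. Since $m\le2nw$, we have $2s\le w$.

Put the rows of the second signal last. Each scan then falls into two parts, and each part reads only one table.

Among any nine consecutive steps, one begins the middle piece of a period. Its report displays both $\chi_1(\alpha_k)$ and $\chi_2(\alpha_k)$. From period to period, $\alpha_k$ runs back and forth through $1,\dots,w$, so $4s$ consecutive periods show at least $2s$ different values of $\alpha_k$. Hence $36s$ consecutive correct reports display at least $2s$ entries of each table.

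Suppose fewer than $K/72s$ scans suffice. Choose the tables uniformly, and fix the random bits so that the algorithm succeeds with probability at least $2/3$. In a successful run, some part of a scan produces $36s$ consecutive reports.

The output of a given part is determined by the table it reads and by the core at its beginning. For fixed contents of the core, the probability that this output displays $2s$ entries of the other table, all correctly, is at most $2^{-2s}$. There are fewer than $K$ parts, and $2^s$ contents of the core. The probability of success is thus at most $K2^{-s}\le1/2$, a contradiction. ∎

We now turn to the problems of section 5.

**Lemma 4**

*Let the words $\sigma$ and $\tau$ first differ at position $h$. If $t>h$ and $t-h$ is odd, then $\ell^\tau_t(Z^\sigma_i)>\ell^\sigma_t(Z^\sigma_i)$ for all $i\ge h$.*

**Proof:** By (5.1) and (5.3),

$$H_j(z):=\ell_{j-2}(z)-\ell_j(z)=(\kappa_j-\kappa_{j-2})(z-Z_{j-1})_{j-1}+\delta_j(1-\kappa_j\kappa_{j-1}).$$

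The two words have the same $\ell_{h-1}$. Therefore

$$\ell^\tau_t-\ell^\sigma_t=\sum_{j=h+1,\,h+3,\dots,\,t}(H^\sigma_j-H^\tau_j).$$

We have $(Z^\sigma_h-Z^\tau_h)_h=\rho_h(\sigma_h-\tau_h)$ and $\lambda^{h+1}\rho_h=\rho_{h+1}$. With (5.2) this gives

$$H^\sigma_{h+1}(Z^\sigma_h)\ge\rho_{h+1}(1+2w\sigma_h^2-3/w),$$

$$H^\tau_{h+1}(Z^\sigma_h)\le\rho_{h+1}\big(4w\tau_h(\sigma_h-\tau_h)+w+2w\tau_h^2\big).$$

At $Z^\sigma_h$ the first term of the sum is thus at least $\rho_{h+1}(2w(\sigma_h-\tau_h)^2-w)\ge w\rho_{h+1}$. Moving to $Z^\sigma_i$ changes it by at most $4w^2\lambda^2\cdot4w^3\rho_{h+1}=16\lambda\rho_{h+1}$.

Let $j\ge h+3$. For either word, both $Z_{j-1}$ and $Z^\sigma_i$ lie within $4w^3\rho_h$ of the common point $Z_{h-1}$. Hence

$$|H_j(Z_i^\sigma)|\le32w^5\lambda^j\rho_h+3w^3\rho_j\le35\lambda^{j-h-2}\rho_{h+1}.$$

These terms total at most $140\lambda\rho_{h+1}$. Since $156\lambda<w$, the sum is positive. ∎

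**Lemma 5**

*There is an integer $\Lambda$ of $\mathrm{poly}(J,r,\log w)$ bits such that, for all tables and starts, the problem of section 5 is regular with $K_0$ steps. Its solution at $\theta=0$ has $z^J_0=\pi_J$.*

**Proof:** We first work at $\theta=0$. Each group has a *true row*. This is the start row, the row $g^j_{\pi_j}$, or the row (5.5) in which $\pi=\pi_{j-1}$ and $\tau$ is a prefix of the true word.

Let $B_0=G_0$, and obtain $B_i$ from $B_{i-1}$ by inserting the true row of $G_i$. In the three cases it replaces $z_0^0\ge0$, $q^j\ge0$, or the constraint belonging to $\ell_{t-2}$. Let $x^{(i)}$ be the vertex of $B_i$. The insertion sets $z_0^0=\pi_0$, sets $q^j=\pi_j^2$, or moves $z^j$ from $Z_{t-1}$ to $Z_t$. No other variable changes. We claim:

(a) The multipliers of each $B_i$ are positive.

(b) At $x^{(i)}$, all constraints of $G_0,\dots,G_i$ outside $B_i$ are positive.

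(c) At $x^{(i-1)}$, the true row of $G_i$ is negative, and smaller than every other row of $G_i$.

For tangent groups, (b) and (c) follow from the identity $g^j_\pi=q^j-\pi_j^2+(\pi-\pi_j)^2$, valid when $z^j_0=\pi_j$. For the start row and the restrictions $z_0^0\ge0$, $q^j\ge0$ they are immediate. The true lines, and the restrictions on $z^j$ for $j\ge1$, are covered by (5.3).

A row (5.5) with $\pi\ne\pi_{j-1}$ has $\Gamma g^{j-1}_\pi\ge4$ and $|\ell^\tau_t|<2$, so it is positive. Suppose instead that $\pi=\pi_{j-1}$ but $\tau$ is not a true prefix. Its first false digit is at a position $h\not\equiv t\pmod2$, because at the other positions $\tau$ follows the tables. Lemma 4 shows that this row exceeds the true row at $Z_{t-1},\dots,Z_r$. This proves (b) and (c).

For (a), write the cost of block $j$, up to a constant, as $\gamma_j$ times the basic constraint on $q^j$, plus a linear form in $z^j$. The form has positive coefficients with sum at most $4\gamma_j$.

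The two basic lines of the block have gradients $e_0-\kappa e_1$ and $e_1-\kappa'e_0$, with $0\le\kappa,\kappa'\le1/2$. Up to a constant, the form is therefore a positive combination of them, with coefficients summing to at most $8\gamma_j$. Passing from the lines to the rows (5.5) lowers only the multiplier of $g^{j-1}_{\pi_{j-1}}$. That multiplier remains at least $\gamma_{j-1}-8\Gamma\gamma_j>0$.

Now let $X_i(\theta)$ be the vertex of $B_i$ at $\theta$. Put $\zeta_0=1$ and $\zeta_i=\Lambda^{1-2i}$ for $i\ge1$. For $\theta\le\zeta_{i-1}$ the rows in $B_{i-1}$ are shifted by at most $2/\Lambda$, so

$$X_{i-1}(\theta)=x^{(i-1)}+O(1/\Lambda).$$

By Cramer's rule, the implied constant and the reciprocals of the margins in (b) and (c) are at most $2^{\mathrm{poly}(J,r,\log w)}$. Take $\Lambda$ sufficiently large compared with these and with the coefficients of the rows.

Along $X_{i-1}$, the true row of $G_i$ is positive at $\zeta_{i-1}$ by (5.6), and negative at $\zeta_i$ by (c). Let $\theta_i$ be its zero between these points. Then $X_{i-1}(\theta_i)=X_i(\theta_i)$.

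At $\theta_i$, the constraints of earlier groups outside $B_{i-1}$ are positive by (b). The other rows of $G_i$ are positive by (c). The rows of later groups are positive because they are shifted by at least $\Lambda$. So the tight constraints are exactly $B_{i-1}\cup B_i$.

At $\theta=1$ the point $x=0$ is feasible with tight set $B_0$. At $\theta=0$ the last vertex is feasible with tight set $B_{K_0}$, by (b). Between the points just checked, all slacks are affine in $\theta$. Lemma 2 completes the proof. ∎

**Theorem 4**

*Let $n\ge6$, $K\ge5$ and $n\log m\le s\le m^{1/42}$. There is a family of regular problems with $n$ variables, $m$ rows, $C=0$, $d=0$, $L=\mathrm{poly}(n,\log m)$ and at most $K$ steps, on which every re-optimization algorithm with $s$ bits of core needs*

$$\Omega\big(\min\{K,\ n\log m/\log s\}\big)$$

*scans. The implied constant is absolute.*

**Proof:** The hypotheses give $s\ge252\log s$, so $s>1000$. Let $w$ be the power of 2 in $[s^6,2s^6)$. Let $r$ be the largest even number not exceeding $K-3$ or $\log m/(21\log s)$. Let $J$ be the largest integer with $3(J+1)\le n$ and $2+J(r+1)\le K$. Then

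$$T:=Jr=\Omega(\min\{K,\ n\log m/\log s\}),\qquad T+1\le K_0\le s.$$

The problem of section 5 has at most $K_0w^{2r}\le w^{3r}\le m$ rows. Pad it with idle rows and with unused variables of positive cost. We show that $T/2$ scans do not suffice.

*Two players.* Put $\alpha_0=w\pi_0$, and let $\alpha_1,\dots,\alpha_T$ be the digits of the true words in order. Player 1 holds the tables of the odd digits. Player 0 holds those of the even digits, and $\alpha_0$.

Place the odd line groups first on the tape. With the initial core and the random bits fixed, the players can simulate the algorithm by passing the core back and forth. They send messages $M_1,\dots,M_{T+1}$ of $s$ bits, where $M_i$ comes from player $i\bmod2$. The messages determine the answer.

We reveal the digits along with the messages, and put

$$R_t=(M_1,\alpha_0,M_2,\alpha_1,\dots,\alpha_{t-1},M_{t+1}).$$

The full record $(R_T,\alpha_T)$ has at most $(T+1)(s+\log w)\le2s^2$ bits. Each item is a function of the earlier items and of one player's input. Independent inputs therefore remain independent given any initial part of the record.

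*One run.* A *rectangle* is the product of a set of choices of all odd tables with a set of choices of all even tables. Its *density* is its probability under the uniform distribution. Let the tables be uniform on a rectangle of density at least $2^{-2s^3-3s}$, and let $\alpha_0$ be uniform and independent of them. We claim that the answer is right with probability at most $1/6$.

Let $\eta_t$ be the expected total variation distance of the law of $\alpha_t$, given $R_t$, from the uniform law. Then $\eta_0=0$.

Given $R_{t-1}$, the $w$ possible values of $\alpha_{t-1}$ address $w$ different entries of the table for $\alpha_t$. At the beginning of a block this holds because the preceding value is injective in its last digit. The new items $\alpha_{t-1}$ and $M_{t+1}$ both come from the player who does not hold this table. They select the entry but do not alter its law.

Given $R_{t-1}$, the entropy of the tables falls short of its maximum by at most $2s^3+3s+2s^2\le3s^3$ bits in expectation. By subadditivity, the same bound holds for the sum of the shortfalls of the $w$ entries. By the inequalities of Pinsker and Jensen, a uniformly chosen one of these entries has expected distance at most $(3s^3/w)^{1/2}$ from uniform. Choosing it by $\alpha_{t-1}$ instead adds at most $\eta_{t-1}$. Hence

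$$\eta_T\le T(3s^3/w)^{1/2}\le(3/s)^{1/2}<1/12 .$$

Given $R_T$, Lemma 5 shows that the answer is right for at most one value of $\alpha_T$. It is thus right with probability at most $1/w+\eta_T\le1/6$, as claimed.

*The stored information.* Choose the tables and $\alpha_0$ uniformly. Fix the random bits so that the algorithm succeeds with probability at least $2/3$. The initial core is a function of the tables alone, since the old problem does not involve $\pi_0$.

Make $s$ runs with the same tables and the same initial core, but with independent starts. By Jensen's inequality, all of them succeed with probability at least $(2/3)^s$.

Now replace the initial core by a fixed string. Given the records of the earlier runs, the tables are uniform on a rectangle, and these rectangles decrease from run to run. For given starts there are at most $2^{2s^3}$ final rectangles. So the probability that the density ever falls below $2^{-2s^3-3s}$ is at most $8^{-s}$.

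The success of a run is determined by its record. By the claim, all $s$ runs therefore succeed with probability at most $6^{-s}+8^{-s}$. Summing over the $2^s$ possible strings gives

$$(2/3)^s\le3^{-s}+4^{-s},$$

which is false. ∎

**Remark 6.1**

For linear programs, Theorem 4 is sharp once $s$ exceeds a suitable polynomial in $n$, $L$ and $\log m$. The method of [13] needs at most $2K+1$ scans from the old basis. The method of [3] ignores that basis and needs $O(n\log m/\log s)$. In the worst case, no use of the old problem improves on the better of these two by more than a constant factor.

**Remark 6.2**

The lower bounds do not depend on $C$ being singular. In all our problems the path consists of vertices with positive multipliers. Given any positive semi-definite $C$ with $L$-bit entries, multiplying $c$ by a suitable integer of $\mathrm{poly}(n,L)$ bits keeps these multipliers positive. By Lemma 2 the path is unchanged. Thus Theorems 2–4 also hold, for example, when $C$ is the identity.
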